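# Immigrated Urn Models: Optimal Approximation Rates and the Critical Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Immigrated urn (IMU) models include the drop-the-loser rule and many other response-adaptive designs. When an assignment removes balls from the urn on average, Zhang, Hu, Cheung and Chan (2011) approximated the treatment counts by a Gaussian process with error $o(n^{1/2-\epsilon})$ for some $\epsilon>0$. We improve this theorem in two ways. First, under moments of any order $p>2$ we obtain the error $o(n^{1/p})$, which is the best possible. Second, we extend the approximation to the critical case, where asymptotic normality had remained open. The approximating process then involves a Bessel process, and the limit law is in general neither centered nor normal. We give a necessary and sufficient condition for normality. The critical approximation has error $o(n^{1/p})$ for $p<4$, and this range cannot be enlarged.

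## 1. Introduction

1.1. *Urn models with immigration.* In an urn design, each patient receives the treatment indicated by a randomly drawn ball, and the response determines how the urn is refilled. If balls can be lost, an immigration ball keeps treatments from dying out. This device underlies the birth and death urn (Ivanova et al., 2000) and the drop-the-loser rule (Ivanova, 2003). Zhang, Hu, Cheung and Chan (2011), cited below as ZHCC, brought these designs into one framework in which the immigration rates may depend on current estimates.

Let $H$ be the mean of the adding rule and $N_n$ the vector of treatment counts. The main result of ZHCC, their Theorem 2.2, concerns the case $H\mathbf 1'<\mathbf 1'$. It approximates $N_n$ almost surely by a Gaussian process, with error $o(n^{1/2-\epsilon})$ for an unspecified $\epsilon>0$. For $H\mathbf 1'=\mathbf 1'$ they bound the order of the fluctuations and leave asymptotic normality open. The survey of Zhang (2014, Section 3.3) repeats the question. We know of no later answer, and of no improvement of the rate.

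For sums of independent variables, the optimal rates are due to Komlós, Major and Tusnády (1976), and in higher dimensions to Einmahl (1987, 1989) and Zaitsev (1998). Merlevède and Rio (2015) and Bashtova and Shashkin (2022) obtained such rates for Markov chains and regenerative processes.

Bessel limits for chains with drift of order $1/x$ go back to Lamperti (1962). Csáki, Földes and Révész (2009) proved a strong version for nearest-neighbor walks. Ispány and Pap (2014) showed that a critical multitype branching process with immigration converges weakly to a squared Bessel process on the Perron ray. These works suggest how a critical urn should grow. They do not treat the allocation counts, estimated immigration rates or fractional balls.

1.2. *Objectives and organization of the paper.* The main obstacle to an optimal rate is that the responses on treatment $k$ are summed up to a random index $N_{n,k}$, which fluctuates on the scale $\sqrt n$. Replacing this index by a deterministic one costs about $n^{1/4}$, however many moments exist. We instead solve the equation for the random indices, treating its smooth and rough parts separately. In the critical case, we show that the urn stays close to a ray, and then compare its size with a Bessel process path by path.

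The contributions are as follows.

(a) The Gaussian approximation of ZHCC holds with error $o(n^{1/p})$ for every $p>2$. Under exponential moments the error is polylogarithmic.

(b) A strong approximation holds whenever the leading eigenvalue of $H$ is simple and equal to one. It identifies the limit law and settles the normality question.

(c) The rate $o(n^{1/p})$ in (a), and the range $p<4$ in (b), are optimal.

Section 2 contains the model and the results, Section 3 gives examples, and Section 4 concludes. The theorems are proved in the appendix.

## 2. The immigrated urn model

2.1. *The basic IMU framework.* There are $K\ge2$ treatments. Vectors are rows, a prime denotes transposition, $\mathbf 1=(1,\dots,1)$, and $\mathbf 1_k$ is the $k$th unit vector.

The urn always contains $z>0$ immigration balls. After $m$ assignments it also contains $Z_{m,k}$ balls of treatment type $k$. These numbers may be fractional or negative, and the initial vector $Z_0$ is nonnegative. Put $|Z^+|=\sum_{k=1}^K\max(Z_k,0)$. From composition $Z$, an immigration ball is drawn with probability $z/(z+|Z^+|)$, and type $k$ with probability $Z_k^+/(z+|Z^+|)$. Subject $m$ is assigned as follows.

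(a) If an immigration ball is drawn, it is returned, the vector $a_{m-1}$ is added to the treatment balls, and the draw is repeated.

(b) If type $k$ is drawn, the subject receives treatment $k$ and the response $\xi_{m,k}$ is observed. The ball is discarded, and the $k$th row $D_m^{(k)}$ of a random matrix $D_m$ is added to the urn.

In case (b), set $X_m=\mathbf 1_k$. Let $\nu_m$ be the number of immigration draws made for subject $m$, and put
$$N_n=\sum_{m\le n}X_m,\qquad N_{n,0}=\sum_{m\le n}\nu_m.$$
The immigration rates are $a_m=a(\hat\theta_m)$, where, for constants $c_1,c_2>0$,
$$\hat\theta_{m,k}=\frac{c_1+\sum_{j\le m}X_{j,k}\xi_{j,k}}{c_2+N_{m,k}}.$$

2.2. *Notation and assumptions.* Let $\theta_k=\mathsf E\xi_{1,k}$, $a=a(\theta)$ and $H=\mathsf ED_1$. We use the assumptions of ZHCC, with the order of the moments left free.

**Assumption 2.1.** The function $a(\cdot)$ takes values in $(0,\infty)^K$. It is continuous on a product set containing $\theta$ and all possible values of $\hat\theta_m$, and it is twice differentiable at $\theta$.

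**Assumption 2.2.** The pairs $(\xi_m,D_m)$ are i.i.d., and each is independent of the history up to and including the draw of $X_m$. For some $p>2$,
$$\mathsf E\|\xi_1\|^p+\mathsf E\|D_1\|^p<\infty.$$
Moreover, $D_{m,kj}\ge0$ for $j\ne k$, and $D_{m,kk}\ge-C_0$ for a constant $C_0\ge0$.

Let $\rho$ be the largest real part of an eigenvalue of $H$. Since $H+C_0I$ is nonnegative, $\rho$ is itself an eigenvalue, and all eigenvalues different from $\rho$ have smaller real parts. We consider two cases.

1. *The subcritical case, $\rho<1$.* This includes $H\mathbf 1'<\mathbf 1'$. Put
$$s=a(I-H)^{-1}\mathbf 1',\qquad v=s^{-1}a(I-H)^{-1},\qquad A=(I-H)^{-1}(I-\mathbf 1'v).$$
Let $J=s^{-1}(\partial a/\partial\theta)A$. This is $\partial v/\partial\theta$ with $H$ held fixed.

2. *The critical case, in which $\rho=1$ is algebraically simple.* Take nonnegative vectors $v,e$ with $vH=v$, $He'=e'$ and $v\mathbf 1'=ve'=1$. Put
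$$A=(I-H+e'v)^{-1}(I-\mathbf 1'v).$$
The case left open by ZHCC is $e=\mathbf 1$. We allow $v$ and $e$ to have zero entries.

In both cases $(I-H)A=I-\mathbf 1'v$. In the first case $aA=0$. In the second, $xA=0$ exactly when $x$ is a multiple of $v$. Finally, put
$$\Lambda^{(k)}=\mathsf{Var}\{(D_1^{(k)},\xi_{1,k}\mathbf 1_k)\},\qquad \Lambda=\sum_kv_k\Lambda^{(k)},\qquad \Lambda_{11}=\sum_kv_k\mathsf{Var}\{D_1^{(k)}\}.$$
The probability space is enlarged whenever a coupling requires it.

2.3. *Main asymptotic results.* The first theorem keeps the approximating process of ZHCC and sharpens the error.

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\rho<1$. Then $Z_n=o(n^{1/p})$ a.s., and there is a $2K$-dimensional Wiener process $(W(t),B(t))$ with covariance $t\Lambda$ such that*
$$N_n-nv=W(n)A+\int_0^n\frac{B(x)}x\,dx\;\mathrm{diag}(1/v)\,J+o(n^{1/p})\quad a.s.\tag{2.1}$$
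*If $\mathsf E\exp\{t(\|\xi_1\|+\|D_1\|)\}<\infty$ for some $t>0$, both terms $o(n^{1/p})$ may be replaced by $O(\log^\kappa n)$ for a constant $\kappa$.*

For the critical case, put
$$\alpha=ae'>0,\qquad \sigma^2=e\Lambda_{11}e'=\sum_kv_k\mathsf{Var}\{D_1^{(k)}e'\}.$$
Given a Wiener process $W$ with covariance $t\Lambda_{11}$, let $R$ be the nonnegative continuous solution of
$$R(t)=W(t)e'+\alpha L(t),\qquad L(t)=z\int_0^t\frac{dx}{R(x)}.\tag{2.2}$$
If $\sigma>0$, this equation has a unique nonnegative strong solution (Cherny, 2000). The process $R/\sigma$ is a Bessel process started at zero, of dimension
$$d=1+2z\alpha/\sigma^2.$$
If $\sigma=0$, then $R(t)=\sqrt{2z\alpha t}$.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold with $2<p<4$, and let $\rho=1$ be simple. Then $W$ can be defined so that, almost surely,*
$$N_n-nv=\{W(n)+L(n)a\}A+o(n^{1/p}),\tag{2.3}$$
$$Z_n=R(n)v+o(n^{1/p}),\qquad N_{n,0}=L(n)+o(n^{1/p}).\tag{2.4}$$

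This answers the question of ZHCC. Degenerate normal laws count as normal below.

**Corollary 2.1.** *Under the assumptions of Theorem 2.2,*
$$\sqrt n\Big(\frac{N_n}n-v\Big)\overset{\mathscr D}\to\Xi:=\{W(1)+L(1)a\}A.$$

*(i) We have $\mathsf E\Xi=\mu\,aA$, where*
$$\mu=\frac{\sqrt2\,\sigma\,\Gamma((d+1)/2)}{\alpha\,\Gamma(d/2)}\ \text{ if }\sigma>0,\qquad \mu=\sqrt{2z/\alpha}\ \text{ if }\sigma=0.$$
*Thus $\Xi$ is centered if and only if $a$ is proportional to $v$.*

*(ii) The vector $\Xi$ is normal if and only if $\sigma=0$ or $a$ is proportional to $v$. Its covariance matrix is then $A'\Lambda_{11}A$.*

**Proof.** Brownian scaling in (2.2) shows that $n^{-1/2}(W(n),L(n))$ has the law of $(W(1),L(1))$. The convergence therefore follows from (2.3). For (i), note that $\alpha\mathsf EL(1)=\mathsf ER(1)$, and that $R(1)^2/\sigma^2$ has the $\chi^2_d$ law when $\sigma>0$.

Under either condition in (ii), $L(1)aA$ is constant, which gives sufficiency. Now let $\sigma>0$ and $aA\ne0$, and choose $x$ with $aAx'=\alpha$. Since $L,R\ge0$, equation (2.2) gives $\alpha L(1)\ge\max\{0,-W(1)e'\}$. Hence
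$$\Xi x'\ge W(1)(Ax'-te')\qquad\text{for all }t\in[0,1].$$
Two stochastically ordered normal laws have equal variances, as one sees by comparing both tails. If $\Xi x'$ were normal, the variance of the right side would therefore be constant in $t$. But this variance is a quadratic polynomial with leading coefficient $\sigma^2>0$. $\Box$

The same behavior occurs when $H$ is within order $n^{-1/2}$ of a critical matrix. For binary responses, the next corollary covers success probabilities $p_k+h_k/\sqrt n$.

**Corollary 2.2.** *Take a model satisfying the assumptions of Theorem 2.2. In a trial of size $n$, give $(\xi_{m,k},D_m^{(k)})$ the density $1+f_k/\sqrt n$ with respect to its original law, where $f_k$ is bounded and has mean zero. Let $\dot H$ have rows $\mathsf E[f_kD_1^{(k)}]$, so that the mean adding rule is $H+\dot H/\sqrt n$. Then the convergence in Corollary 2.1 holds with $W(t)$ replaced by $W(t)+tv\dot H$, both in $\Xi$ and in (2.2). Criterion (ii) is unchanged.*

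**Proof.** Let $F_n=\sum_{m\le n}\sum_kX_{m,k}f_k(\xi_{m,k},D_m^{(k)})$. Under the original law, the log-likelihood ratio of the trial is
$$n^{-1/2}F_n-\tfrac12\sum_kv_k\mathsf Ef_k^2+o(1).$$
Include $f_k$ as an extra coordinate in Step 4 of the proof of Theorem 2.2. This gives a Wiener process $(W,F)$ with $F_n=F(n)+o(\sqrt n)$, $\mathsf{Var}F(1)=\sum_kv_k\mathsf Ef_k^2$ and $\mathsf{Cov}\{F(1),W(1)\}=v\dot H$.

By scaling and Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the new limit is the law of $\Xi$ under the density $\exp\{F(1)-\frac12\mathsf{Var}F(1)\}$. The Cameron–Martin formula identifies the drift. The proof of (ii) does not depend on the means. $\Box$

The last theorem concerns the sharpness of both approximations.

**Theorem 2.3.** *(a) Let $p>2$, and let $r_n>0$ be any deterministic sequence with $r_n=o(n^{1/p})$. There is a model satisfying Assumptions 2.1 and 2.2, with $H\mathbf 1'<\mathbf 1'$, in which the remainder $\mathcal R_n$ of (2.1) satisfies $\limsup\|\mathcal R_n\|/r_n=\infty$ a.s. under every coupling.*

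*(b) Under the assumptions of Theorem 2.2, let $H$ be irreducible. Then*
$$\limsup_{n\to\infty}\ n^{-1/4}\inf_{t\in\mathbb R}\|Z_n-tv\|>0\quad a.s.$$
*Thus (2.4) fails for $p=4$, even when all variables are bounded. If also $D_m\equiv H$ and $a(\cdot)\equiv v$, then (2.3) fails for $p=4$.*

## 3. Examples and applications

In these examples the responses are binary, with success probabilities $p_k=1-q_k\in(0,1)$, and $c_1<c_2$.

*Example 1: The drop-the-loser rule and the birth and death urn.* Both designs have $a=\mathbf 1$ and diagonal adding rules, with $H=\mathrm{diag}(p_k)$ and $H=\mathrm{diag}(2p_k)$, respectively. Theorem 2.1 gives a polylogarithmic error for the first design, and for the second when all $p_k<1/2$.

Now take the birth and death urn with $p_1=1/2>\max_{k\ge2}p_k$. This belongs to none of the three cases in ZHCC. Here $v=e=\mathbf 1_1$ and $\alpha=\sigma=1$, so $R$ is a Bessel process of dimension $1+2z$. For $k\ge2$ and every $\epsilon>0$,
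$$N_{n,k}=\frac z{1-2p_k}\int_0^n\frac{dx}{R(x)}+o(n^{1/4+\epsilon})\quad a.s.$$

*Example 2: A one-sided limit with $H\mathbf 1'=\mathbf 1'$.* Let $K=2$ and $p_1=p_2=1/2$. After a success, add one ball of each type, and after a failure, add none. Then $v=(1/2,1/2)$, $\sigma=1$ and $WA=0$. For constant rates $a_1>a_2$,
$$\frac{N_{n,1}-N_{n,2}}{\sqrt n}\overset{\mathscr D}\to(a_1-a_2)\,z\int_0^1\frac{dx}{R(x)},$$
where $R$ has dimension $1+2z(a_1+a_2)$. The limit is positive with probability one.

*Example 3: Removing the bias.* Let $K=2$. Return the ball after a success, and change its type after a failure. This is a critical member of the family in Example 3 of ZHCC. It has $v=(q_2,q_1)/(q_1+q_2)$ and $\sigma=0$, so
$$\sqrt n\Big(\frac{N_{n,1}}n-v_1\Big)\overset{\mathscr D}\to N\left(\sqrt{\frac{2z}{a_1+a_2}}\,\frac{a_1q_1-a_2q_2}{(q_1+q_2)^2},\ \frac{q_1q_2(p_1+p_2)}{(q_1+q_2)^3}\right).$$
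The variance is that of the drop-the-loser rule. When $q_1\ne q_2$, equal immigration rates produce a bias of the same order as the standard deviation. The choice $a_m=(\hat q_{m,2},\hat q_{m,1})$ removes the bias without increasing the variance.

## 4. Conclusions

A subcritical IMU model can be approximated at the same polynomial rate as a sum of independent vectors, even when its immigration rates are estimated. At criticality, the number of immigration draws is of order $\sqrt n$. Immigration then leaves the limiting proportions unchanged, but it determines the bias and the non-Gaussian part of their fluctuations. We have not determined the best power of the logarithm in Theorem 2.1, and we have not treated the case in which $1$ is a multiple eigenvalue.

## Appendix. Proofs

We first derive Theorem 2.1 from two lemmas and prove those lemmas. The proofs of Theorems 2.2 and 2.3 follow.

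All order relations hold almost surely. We write $x_n=\tilde O(y_n)$ if $x_n=O(y_n\log^\kappa n)$ for a nonrandom $\kappa$. The letters $c,C$ denote positive finite quantities that may be random but do not depend on time indices. Let $\mathcal F_m$ be the history through the $m$th response, and write $\Delta x_m=x_m-x_{m-1}$.

We use four known facts.

**(F1)** If centered i.i.d. vectors have a finite moment of order $p>2$, their partial sums can be coupled with a Wiener process of the same covariance with error $o(n^{1/p})$ (Einmahl, 1987, 1989). If they have a finite exponential moment, the error can be made $O(\log n)$ (Zaitsev, 1998).

**(F2)** Suppose that the increments of a vector process $S(t)$ split into i.i.d. cycles. Suppose also that the cycle length and the maximal displacement within a cycle have finite exponential moments of some positive order. Then $S(t)=t\varkappa+V(t)+O(\log t)$ for a constant vector $\varkappa$ and a Wiener process $V$ with some covariance matrix (Bashtova and Shashkin, 2022, Theorem 1).

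**(F3)** A locally square-integrable martingale $U$ with predictable variation $\langle U\rangle$ satisfies $U_n=O(1+\langle U\rangle_n^{1/2}\log(2+\langle U\rangle_n))$. This follows from the martingale strong law (Hall and Heyde, 1980, Theorem 2.18). It also holds for continuous martingales.

**(F4)** A Wiener process $w$ satisfies
$$\|w(t)-w(u)\|\le C\{(1+|t-u|)\log(2+t+u)\}^{1/2}\qquad(t,u\ge0).$$
This follows from Gaussian tail bounds and the Borel–Cantelli lemma.

The successive observations on the $K$ treatments may be taken from $K$ independent i.i.d. sequences (Melfi and Page, 2000). Let $S_k(j)\in\mathbb R^{2K}$ be the sum of the first $j$ centered vectors $(D^{(k)},\xi_k\mathbf 1_k)$ in sequence $k$. Let $T_k(j)$ be its coordinate $K+k$, the sum of the centered responses. Define the martingales
$$M_n=\sum_{m\le n}X_m(D_m-H),\qquad Q_{n,k}=\sum_{m\le n}X_{m,k}(\xi_{m,k}-\theta_k).$$
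Then $(M_n,Q_n)=\sum_kS_k(N_{n,k})=\tilde O(\sqrt n)$. As in ZHCC, counting balls gives
$$Z_n=Z_0+\sum_{m\le n}\nu_ma_{m-1}-N_n(I-H)+M_n.\tag{A.1}$$
Multiplying by $A$, we get
$$N_n-nv=\Big(M_n+\sum_{m\le n}\nu_ma_{m-1}+Z_0-Z_n\Big)A.\tag{A.2}$$
Put $\delta_m=\hat\theta_m-\theta$.

**Lemma A.1.** *Under the assumptions of Theorem 2.1, we have $Z_n=o(n^{1/p})$, $N_n=nv+\tilde O(\sqrt n)$ and $N_{n,0}=n/s+\tilde O(\sqrt n)$. Moreover,*
$$N_n-nv=M_nA+\sum_{m\le n}\delta_mJ+o(n^{1/p}),\tag{A.3}$$
$$v_k\sum_{m\le n}\delta_{m,k}=\sum_{m\le n}\frac{Q_{m,k}}m+\tilde O(1)=\sum_{j\le nv_k}\frac{T_k(j)}j+\tilde O(1).\tag{A.4}$$
*Under exponential moments, $o(n^{1/p})$ may be replaced by $\tilde O(1)$.*

For a process $w=(w_1,\dots,w_K)$ made of $K$ vector blocks, and for $\tau\in[0,\infty)^K$, write $w[\tau]=(w_1(\tau_1),\dots,w_K(\tau_K))$.

**Lemma A.2.** *Let $w=(w_1,\dots,w_K)$ be a standard Wiener process of total dimension $q$. Let $\Phi,\Psi$ be constant $q\times K$ matrices, and put $\psi(t)=\int_0^tx^{-1}w(x)\,dx\,\Psi$. Then there are a standard Wiener process $V=(V_1,\dots,V_K)$ and random vectors $\tau^*(n)\in[0,\infty)^K$, with $\tau^*(n)=O(n)$, such that*
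$$\tau^*(n)=n\mathbf 1+w[\tau^*(n)]\Phi+\psi(n)+\tilde O(1),\qquad w[\tau^*(n)]=V(n)+\tilde O(1).$$

**Proof of Theorem 2.1.** By (F1), there are independent standard $2K$-dimensional Wiener processes $w_k$ with
$$S_k(j)=w_k(j/v_k)(v_k\Lambda^{(k)})^{1/2}+o(j^{1/p}).$$
By (F4),
$$\sum_{j\le nv_k}\frac{w_k(j/v_k)}j=\int_0^n\frac{w_k(x)}x\,dx+\tilde O(1).$$
Put $\tau_k(n)=N_{n,k}/v_k$. Insert these two relations and the last expression of (A.4) into (A.3). For suitable constant matrices $\Phi,\Psi$, we obtain
$$\tau(n)=n\mathbf 1+w[\tau(n)]\Phi+\psi(n)+o(n^{1/p}).$$
Take $\tau^*$ and $V$ from Lemma A.2, and let $h_n=\|\tau(n)-\tau^*(n)\|$. Subtracting the two equations and using (F4) gives
$$h_n\le C\sqrt{(1+h_n)\log n}+o(n^{1/p})\le\tfrac12h_n+C\log n+o(n^{1/p}).$$
Thus $h_n=o(n^{1/p})$. A second use of (F4) gives $w[\tau(n)]=V(n)+o(n^{1/p})$.

The Wiener process $(W,B)=\sum_kV_k(v_k\Lambda^{(k)})^{1/2}$ has covariance $t\Lambda$, and
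$$(M_n,Q_n)=(W(n),B(n))+o(n^{1/p}).$$
It follows that $\sum_{m\le n}Q_m/m=\int_0^nx^{-1}B(x)\,dx+o(n^{1/p})$. Now (2.1) follows from (A.3) and the first equality in (A.4). Under exponential moments, the same proof works with $\tilde O(1)$ in place of each $o(n^{1/p})$. $\Box$

The next two lemmas serve both the subcritical and the critical case. The first refines the bounds on immigration in the appendix of ZHCC. Put $g_m=\mathsf E[\nu_m\mid\mathcal F_{m-1}]$.

**Lemma A.3.** *Under Assumptions 2.1 and 2.2, we have $Z_{m,k}\ge-C_0-1$, $c\le a_{m,k}\le C$ and $\nu_m=O(\log m)$. Also,*
$$\frac z{z+|Z_{m-1}^+|}\le g_m\le\frac z{|Z_{m-1}^+|},\qquad \mathsf E[\nu_m^2\mid\mathcal F_{m-1}]\le\frac C{z+|Z_{m-1}^+|}.\tag{A.5}$$
*Consequently, $\mathsf E[\|\Delta Z_m\|^2\mid\mathcal F_{m-1}]\le C$ and $\Delta Z_m=o(m^{1/p})$. Under exponential moments, $\Delta Z_m=O(\log m)$.*

**Proof.** A count decreases only when its own type is drawn. It is then positive, and it loses at most $C_0+1$. Each $\hat\theta_{m,k}$ either tends to $\theta_k$ or is eventually constant. Hence $a_m$ converges to a positive vector, which gives the bounds on $a_{m,k}$. Next,
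$$\mathsf P(\nu_m\ge l\mid\mathcal F_{m-1})=\prod_{j=0}^{l-1}\frac z{z+|(Z_{m-1}+ja_{m-1})^+|}.$$
The factors are nonincreasing in $j$, so summation over $l$ gives the bounds on $g_m$. The factors are at most $1/2$ once $j\ge(z+C_0+1)/c$. The product is therefore at most $C2^{-l}/(z+|Z_{m-1}^+|)$.

This gives the second moment bound and, by the conditional Borel–Cantelli lemma, $\nu_m=O(\log m)$. Finally, $D_m=o(m^{1/p})$, or $D_m=O(\log m)$ under exponential moments, by the Borel–Cantelli lemma. $\Box$

**Lemma A.4.** *Let $y_m$ be real and adapted, with $\sup_m\mathsf E[(\Delta y_m)^2\mid\mathcal F_{m-1}]<\infty$ a.s.*

*(i) Let $\Delta y_m=o(m^{1/p})$ and $0<\gamma<1/p$. Suppose that for every $\epsilon>0$, almost surely for all large $n$,*
$$\mathsf E[\Delta y_m\mid\mathcal F_{m-1}]\le-n^{-\gamma}\quad\text{whenever }m\le n\text{ and }y_{m-1}>\epsilon n^{1/p}.$$
*Then $y_n^+=o(n^{1/p})$.*

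*(ii) If $\Delta y_m=O(\log m)$, and $\mathsf E[\Delta y_m\mid\mathcal F_{m-1}]\le-1/2$ whenever $y_{m-1}>C$, then $y_n^+=O(\log^3n)$.*

**Proof.** Let $\eta_m=\Delta y_m-\mathsf E[\Delta y_m\mid\mathcal F_{m-1}]$. Replace $\eta_m$ by zero whenever its conditional variance exceeds a fixed integer $b_0$. Almost surely this changes nothing for some $b_0$, so it suffices to argue on that event.

For $b,\lambda>0$, the inequality $e^x\le1+x+x^2e^{x^+}$ gives
$$\mathsf E[e^{\lambda(\eta_m\wedge b)}\mid\mathcal F_{m-1}]\le\exp(b_0\lambda^2e^{\lambda b}).$$
If $b_0\lambda e^{\lambda b}\le h$, Markov's inequality and a union bound yield
$$\mathsf P\Big(\max_{j\le n}\sum_{m=j+1}^n(\eta_m\wedge b-h)>3\lambda^{-1}\log n\Big)\le n^{-2}.$$

For (i), fix $0<\beta<1/p-\gamma$ and take $b=\epsilon n^{1/p}$, $\lambda=\beta b^{-1}\log n$ and $h=n^{-\gamma}$. Almost surely, for large $n$, the condition on $h$ holds, no $\eta_m$ with $m\le n$ exceeds $b$, and the displayed event does not occur. Summing increments from the last time at or before $n$ at which $y\le b$, we get
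$$y_n\le b+\max_{m\le n}|\Delta y_m|+3\lambda^{-1}\log n.$$
Hence $\limsup y_n/n^{1/p}\le\epsilon(1+3/\beta)$ for every $\epsilon>0$. For (ii), take $b=\log^2n$, $\lambda=1/b$ and $h=1/2$. $\Box$

**Proof of Lemma A.1.** The matrix $(I-H)^{-1}=\int_0^\infty e^{t(H-I)}dt$ is nonnegative and has a positive diagonal. Put $x'=(I-H)^{-1}\mathbf 1'>0$ and $y_m=Z_mx'$. By (A.5),
$$\mathsf E[\Delta y_m\mid\mathcal F_{m-1}]=g_ma_{m-1}x'-1\le-\tfrac12\quad\text{when }y_{m-1}>C.$$
Lemma A.4 and the lower bound on the counts give the asserted bounds on $Z_n$.

By (A.1), $cN_{n,0}-o(n)\le N_{n,k}\le CN_{n,0}+o(n)$. Since $N_n\mathbf 1'=n$, all these counts are of exact order $n$. Hence $\delta_n=\tilde O(n^{-1/2})$ and $\sum_{m\le n}\nu_m(a_{m-1}-a)=\tilde O(\sqrt n)$. Now (A.1) gives $N_n=sN_{n,0}v+\tilde O(\sqrt n)$, and the estimates of $N_{n,0}$ and $N_n$ follow.

We claim that every real adapted sequence $F_n=\tilde O(\sqrt n)$ with $F_0=0$ satisfies
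$$\sum_{m\le n}\delta_{m,k}\Delta F_m=\tilde O(1).\tag{A.6}$$
Indeed, this sum equals $\delta_{n,k}F_n-\sum_{m\le n}F_{m-1}\Delta\delta_{m,k}$, and
$$\Delta\delta_{m,k}=\frac{X_{m,k}(\xi_{m,k}-\theta_k)-X_{m,k}\delta_{m-1,k}}{c_2+1+N_{m-1,k}}.$$
The first term of the numerator contributes a martingale with predictable variation $\sum_{m\le n}\tilde O(1/m)$. The second contributes $\sum_{m\le n}\tilde O(1/m)$. So (F3) proves (A.6). The same formula and the strong law give $\sum_{m\le n}\|\Delta\delta_m\|=O(\log n)$.

Apply Taylor's formula and (A.6) with $F_n=N_{n,0}-n/s$. Since $\sum_{m\le n}\nu_m(\|\delta_{m-1}\|^2+\|\Delta\delta_m\|)=\tilde O(1)$, we obtain
$$\sum_{m\le n}\nu_m(a_{m-1}-a)=\frac1s\sum_{m\le n}\delta_m\frac{\partial a}{\partial\theta}+\tilde O(1).$$
Together with (A.2) and $aA=0$, this proves (A.3).

The first equality in (A.4) follows from $\delta_{m,k}=Q_{m,k}/(mv_k)+\tilde O(1/m)$. For the second, take $F_n=N_{n,k}-nv_k$ in (A.6):
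$$v_k\sum_{m\le n}\delta_{m,k}=\sum_{m\le n}X_{m,k}\delta_{m,k}+\tilde O(1)=\sum_{j\le N_{n,k}}\frac{T_k(j)+c_1-c_2\theta_k}{c_2+j}+\tilde O(1).$$
Replacing the summand by $T_k(j)/j$ costs $O(\log n)$. Replacing the upper limit by $nv_k$ affects $\tilde O(\sqrt n)$ terms, each of size $\tilde O(n^{-1/2})$. $\Box$

**Proof of Lemma A.2.** Let $[x]_b$ denote the point of $[-b,b]$ nearest to $x$. For vectors it is taken coordinatewise.

*Step 1: The smooth part of the time change.* Put $t_i=i^2\log^2(i+2)$ and $b_i=(t_i-t_{i-1})/3$. The sequence $b_i$ is increasing. Define $\phi_k(t_i)=t_i$ for $i=0,1$, and
$$\phi_k(t_i)=t_i+[\psi_k(t_{i-2})]_{b_i}\qquad(i\ge2),$$
and interpolate linearly. The slope $\lambda_{k,i}$ of $\phi_k$ on $[t_i,t_{i+1}]$ lies in $[1/3,5/3]$.

For $i\ge1$, all the values $\phi_k(t_j)$ with $j\le i+1$ are determined by $w$ on $[0,t_{i-1}]$. Moreover, $\phi_k(t_i)\ge t_{i-1}$. Condition on this part of $w$. The processes
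$$u\mapsto\lambda_{k,i}^{-1/2}\{w_k(\phi_k(t_i+u))-w_k(\phi_k(t_i))\},\qquad 0\le u\le t_{i+1}-t_i,$$
are then independent standard Wiener processes. They are independent of all the paths $w_j|_{[0,\phi_j(t_i)]}$, and these paths determine the earlier pieces and the slopes $\lambda_{k,i}$.

Concatenating the pieces therefore gives a standard Wiener process $\hat w$, and
$$w_k(\phi_k(t))-\hat w_k(t)=\int_0^t\{\dot\phi_k(x)^{1/2}-1\}\,d\hat w_k(x),\tag{A.7}$$
where the derivative $\dot\phi_k$ is predictable.

By (F4), $\dot\psi(t)=\tilde O(t^{-1/2})$ and $\psi(t_i)=O(i\log^{3/2}i)=o(b_i)$. The truncation is thus eventually inactive. Since $t_{i+1}-t_{i-2}=\tilde O(\sqrt{t_i})$, we obtain $\dot\phi_k(t)-1=\tilde O(t^{-1/2})$ and the first relation below. The second follows by applying (F3) to (A.7):
$$\phi_k(t)=t+\psi_k(t)+\tilde O(1),\qquad w_k(\phi_k(t))=\hat w_k(t)+\tilde O(1).\tag{A.8}$$

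*Step 2: The rough part.* Starting from $\hat\tau(0)=0$, define
$$u_n=n\mathbf 1+\hat w[\hat\tau(n)]\Phi-\hat\tau(n),\qquad \hat\tau(n+1)=\hat\tau(n)+\mathbf 1+[u_n]_{1/2}.$$
Put $\zeta_{n+1}=\hat w[\hat\tau(n+1)]-\hat w[\hat\tau(n)]$. By induction and the Markov property, the unused parts of the $\hat w_k$ remain independent Wiener processes, independent of the parts already used. Given the past, $\zeta_{n+1}$ therefore has independent centered normal coordinates. Those in block $k$ have variance $1+[u_{n,k}]_{1/2}\in[1/2,3/2]$. Thus $(u_n,\zeta_n)$ is a Markov chain, with
$$u_{n+1}=u_n-[u_n]_{1/2}+\zeta_{n+1}\Phi.$$

Let $f(u)=\sum_k\cosh(\beta u_k)$. For a constant $C_1$ depending only on $\Phi$,
$$\mathsf E[f(u_{n+1})\mid u_n]\le e^{C_1\beta^2}\{e^{-\beta/2}f(u_n)+K\}.$$
For small $\beta>0$ this is a geometric drift condition. It gives $\sup_n\mathsf Ef(u_n)<\infty$, and hence $u_n=O(\log n)$. It also gives exponential moments for the return time to a large cube, uniformly over starting points in that cube (Meyn and Tweedie, 1993, Chapter 15).

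From that cube, a fixed number of steps with $\|\zeta\Phi\|_\infty\le1/4$ leads into $\mathcal C=[-1/2,1/2]^K$. The probability of such a run is bounded below.

When $u_n\in\mathcal C$, we have $u_{n+1}=\zeta_{n+1}\Phi$, and the conditional density of $\zeta_{n+1}$ is at least $3^{-q/2}$ times the $N(0,I/2)$ density. Use the splitting construction of Nummelin (1978): at each visit to $\mathcal C$, with probability $3^{-q/2}$, the next increment is drawn from $N(0,I/2)$ independently of the past. These occasions divide $(\zeta_n)$ into a finite initial segment followed by i.i.d. cycles. By the preceding bounds, the cycle length $\ell$ has an exponential moment.

Let $\chi_j$ be the sum of the norms of the first $j$ increments after the start of a cycle. The variance bounds give $\mathsf Ee^{t\chi_j}\le e^{C_2tj}$ for $0\le t\le1$, with $C_2$ constant. For small $t>0$, therefore,
$$\mathsf Ee^{t\chi_\ell}\le\sum_je^{C_2tj}\,\mathsf P(\ell=j)^{1/2}<\infty.$$
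So (F2) applies, and the initial segment is negligible by (F4). We get
$$\hat w[\hat\tau(n)]=\sum_{m\le n}\zeta_m=n\varkappa+V(n)+O(\log n).$$

Since $u_n=O(\log n)$ and $\hat\tau(n)=O(n)$, we have $\hat\tau(n)=n\mathbf 1+\tilde O(\sqrt n)$. The martingale $\sum_{m\le n}\zeta_m$ thus has predictable covariance $nI+o(n)$, and its increments have bounded fourth moments. The martingale central limit theorem shows that $\varkappa=0$ and that $V$ is standard.

*Step 3: Composition.* Put $\tau_k^*(n)=\phi_k(\hat\tau_k(n))$. By (A.8),
$$w[\tau^*(n)]=\hat w[\hat\tau(n)]+\tilde O(1)=V(n)+\tilde O(1).$$
The bound on $\dot\psi$ gives $\psi_k(\hat\tau_k(n))-\psi_k(n)=\tilde O(1)$. Hence $\tau^*(n)=\hat\tau(n)+\psi(n)+\tilde O(1)$. The required equation now follows from $u_n=O(\log n)$. $\Box$

**Proof of Theorem 2.2.** Put
$$\Pi=I-e'v,\qquad R_n=Z_ne',\qquad Y_n=Z_n\Pi,\qquad G_n=\sum_{m\le n}g_m.$$
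Then $Z_n=R_nv+Y_n$, and (A.1) gives
$$R_n=R_0+\sum_{m\le n}\nu_ma_{m-1}e'+M_ne'.\tag{A.9}$$

*Step 1: Preliminary bounds.* By (A.5), the martingale $N_{n,0}-G_n$ has predictable variation at most $CG_n\le Cn$. It is therefore $\tilde O(\sqrt n)$.

Let $j\le n$ be the last time with $R_j\le\sqrt n$. Since $R_m\le C|Z_m^+|$, we have $g_m\le C/\sqrt n$ for $j+1<m\le n$. Hence $N_{n,0}-N_{j,0}=\tilde O(\sqrt n)$. By (A.9) and $R_n\ge-C$, it follows that $R_n=\tilde O(\sqrt n)$.

Using (A.9) again, with $a_me'\ge c$, we get $N_{n,0}=\tilde O(\sqrt n)$, and so $G_n=\tilde O(\sqrt n)$. A second use of (F3) yields
$$N_{n,0}-G_n=\tilde O(n^{1/4}).\tag{A.10}$$

*Step 2: The urn stays near the ray through $v$.* The space $\mathcal E=\{y:ye'=0\}$ contains every $Y_n$ and is invariant under $y\mapsto y(H-I)$. On $\mathcal E$, all eigenvalues of this map have negative real parts. Define the inner product
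$$\langle x,y\rangle_*=\int_0^\infty xe^{t(H-I)}\big(ye^{t(H-I)}\big)'\,dt\qquad(x,y\in\mathcal E).$$
It satisfies $\langle y,y(H-I)\rangle_*=-\|y\|^2/2\le-c\|y\|_*^2$.

Separating the event $\{\nu_m=0\}$ and using the lower bound on the counts, we find
$$\mathsf E[X_m\mid\mathcal F_{m-1}]=\frac{Z_{m-1}+O(1)}{z+|Z_{m-1}^+|}.$$
Since $(H-I)\Pi=H-I$ and $v(H-I)=0$, this and (A.5) give
$$\mathsf E[\Delta Y_m\mid\mathcal F_{m-1}]=\frac{Y_{m-1}(H-I)+O(1)}{z+|Z_{m-1}^+|}.\tag{A.11}$$

Let $y_m=\|Y_m\|_*$. For $y\ne0$,
$$\|y+x\|_*\le\|y\|_*+\frac{\langle y,x\rangle_*}{\|y\|_*}+\frac{\|x\|_*^2}{2\|y\|_*}.$$
By Step 1, $z+|Z_{m-1}^+|\le C(\sqrt n\log^\kappa n+y_{m-1})$ for $m\le n$. Thus, if $n$ is large, $m\le n$ and $y_{m-1}>\epsilon n^{1/p}$,
$$\mathsf E[\Delta y_m\mid\mathcal F_{m-1}]\le-\frac{c\,y_{m-1}}{\sqrt n\log^\kappa n+y_{m-1}}+\frac C{y_{m-1}}\le-\frac{c\,\epsilon\,n^{1/p-1/2}}{\log^\kappa n}+\frac C{\epsilon n^{1/p}}.$$
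Because $p<4$, we can choose $\gamma$ with $1/2-1/p<\gamma<1/p$. The right side is eventually at most $-n^{-\gamma}$. Lemma A.4 gives
$$Y_n=o(n^{1/p}),\qquad |Z_n^+|=Z_n\mathbf 1'+O(1)=R_n+o(n^{1/p}).\tag{A.12}$$
In particular, (A.2) gives $N_n=nv+\tilde O(\sqrt n)$.

*Step 3: The estimation error is negligible.* We first show that, for every $k$,
$$N_{m,k}\ge cN_{m,0}-o(m^{1/p}).$$
For $v_k>0$, this follows from the bounds already obtained. For $v_k=0$, it follows from
$$o(m^{1/p})=Y_{m,k}=Z_{m,k}\ge cN_{m,0}-(C_0+1)N_{m,k}.$$

Fix $\epsilon>0$, let $n$ be large, and consider $\sum_{m\le n}\nu_m\|a_{m-1}-a\|$. The terms with $N_{m-1,0}\le\epsilon n^{1/p}$ contribute at most $C(\epsilon n^{1/p}+\log n)$, with $C$ independent of $\epsilon$.

For the other terms, $\min_kN_{m-1,k}\ge cN_{m-1,0}$ and $N_{m,0}\le2N_{m-1,0}$. Since $T_k(j)=\tilde O(\sqrt j)$, these terms contribute at most
$$\tilde O(1)\sum_{j\le N_{n,0}}j^{-1/2}=\tilde O(n^{1/4}).$$
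As $\epsilon$ is arbitrary,
$$\sum_{m\le n}\nu_ma_{m-1}=N_{n,0}\,a+o(n^{1/p}).\tag{A.13}$$

*Step 4: The Wiener process.* Use (F1) to couple the first $K$ coordinates of $S_k$ with a Wiener process $W_k$, independently for different $k$. Put $W(t)=\sum_kW_k(v_kt)$. This process has covariance $t\Lambda_{11}$, and (F4) gives
$$M_n=\sum_kW_k(N_{n,k})+o(n^{1/p})=W(n)+\tilde O(n^{1/4})+o(n^{1/p})=W(n)+o(n^{1/p}).\tag{A.14}$$
Let $R$ and $L$ solve (2.2) for this $W$.

*Step 5: Comparison with the Bessel process.* Interpolate $G_n$ linearly to obtain $G(t)$, and put $h(t)=\alpha\{G(t)-L(t)\}$. By (A.9), (A.10), (A.12)–(A.14) and (F4), there are $\varepsilon_n=o(n^{1/p})$ such that
$$\big||Z_{m-1}^+|-R(t)-h(t)\big|\le\varepsilon_n\qquad(m\le n,\ m-1\le t\le m).$$
The function $h$ is absolutely continuous, $h(0)=0$, and $\dot h(t)=\alpha\{g_m-z/R(t)\}$ for almost every $t\in(m-1,m)$.

If $h(t)>\varepsilon_n$, then $|Z_{m-1}^+|>R(t)$, and the upper bound on $g_m$ in (A.5) gives $\dot h(t)\le0$. If $h(t)<-\varepsilon_n-z$, then $z+|Z_{m-1}^+|<R(t)$, and the lower bound gives $\dot h(t)\ge0$. Hence $|h|\le\varepsilon_n+z$ on $[0,n]$.

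It follows that $G_n=L(n)+o(n^{1/p})$. By (A.10), the same holds for $N_{n,0}$. Substituting this and (A.12)–(A.14) into (A.9) and (A.2) proves (2.4) and (2.3). $\Box$

**Proof of Theorem 2.3.** (a) Choose nondecreasing positive integers $l_n=o(n^{1/p})$ with
$$l_n\big/\big(\log n+\max_{j\le2n}r_j\big)\to\infty.$$
Next choose $n_1<n_2<\cdots$ so that the $l_{n_i}$ are distinct and $\sum_i(2l_{n_i})^p/n_i<1$.

Take $K=2$, $z=1$, $Z_0=(1,1)$ and $a(\cdot)\equiv(1,1)$. Let $D_{m,11}$ equal $2l_{n_i}$ with probability $1/n_i$ for each $i$, and zero otherwise. Let the other entries of $D_m$ vanish, and put $\xi_{m,k}=D_{m,kk}$. The assumptions hold, $H\mathbf 1'<\mathbf 1'$, and $J=0$.

Observe the type 2 count only at immigration draws and type 2 draws. It moves from $x$ to $x+1$ with probability $1/(1+x)$, and to $x-1$ otherwise. The expectation of $2^x$ stays bounded along this chain. There are $O(m)$ such draws up to assignment $m$, so $Z_{m,2}=O(\log m)$.

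The probabilities $\pi_m=\mathsf P(D_{1,11}\ge2l_m)$ are nonincreasing, and $\sum_m\pi_m\ge\sum_in_i/n_i=\infty$. Since $N_{m,1}\sim v_1m$, summation by parts gives $\sum_mX_{m,1}\pi_m=\infty$. By the conditional Borel–Cantelli lemma, $Z_{m,1}\ge2l_m$ infinitely often.

At each such time, the conditional probability that the next $l_m$ draws contain no immigration ball is at least $(1+1/l_m)^{-l_m}\ge e^{-1}$. By Lévy's zero–one law, such runs occur for infinitely many $m$. For these $m$,
$$N_{m+l_m,2}-N_{m,2}\le Z_{m,2}=o(l_m).$$
By (F4), every Wiener process also changes by $o(l_m)$ on $[m,m+l_m]$. The second coordinate of $\mathcal R_{m+l_m}-\mathcal R_m$ is therefore $-v_2l_m+o(l_m)$. Since $v_2>0$, this proves (a).

(b) Since $v\Pi=0$, it suffices to show that the event $\Omega_0=\{Y_n=o(n^{1/4})\}$ has probability zero. By the strong law and irreducibility,
$$\frac1n\sum_{m\le n}\|X_m(D_m-I)\Pi\|^2\to\sum_kv_k\mathsf E\|(D_1^{(k)}-\mathbf 1_k)\Pi\|^2\ge\sum_kv_k\|\mathbf 1_k(H-I)\|^2>0.$$
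Also $\sum_{m\le n}\nu_m^2=\tilde O(\sqrt n)$. Thus, for large $n$,
$$cn\le\sum_{m\le n}\|\Delta Y_m\|^2=\|Y_n\|^2-\|Y_0\|^2-2\sum_{m\le n}Y_{m-1}(\Delta Y_m)'.$$
On $\Omega_0$, the martingale part of the last sum is $\tilde O(n^{3/4})$ by (F3). By (A.11) and (A.5), its compensator is bounded in absolute value by
$$C\sum_{m\le n}(1+\|Y_{m-1}\|^2)g_m=o(\sqrt n)\,G_n.$$
Hence $G_n/\sqrt n\to\infty$ on $\Omega_0$. But $G_n/\sqrt n$ converges in law to the finite variable $L(1)$, so $\mathsf P(\Omega_0)=0$.

Finally, let $D_m\equiv H$ and $a(\cdot)\equiv v$. The approximating process in (2.3) then vanishes, and (A.2) reads $N_n-nv=(Z_0-Y_n)A$. The map $y\mapsto yA$ is injective on $\mathcal E$, so almost surely this is not $o(n^{1/4})$. $\Box$
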